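# Estimating the Entire Tail Distribution of a Sum of Independent Discrete Random Variables in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

One importance sampling distribution can be efficient for many tail probabilities of a sum of $n$ terms, but independent replications can require order $n^2$ work, whichever distribution is used. We show that nearly linear work suffices for the entire tail distribution. Let the summands be independent, with arbitrary finite real supports containing $N$ points in all, and let each take its largest value with probability at least $p$. We construct an estimator that, with probability at least $1-\delta$, has relative error at most $\varepsilon$ at every threshold simultaneously. It uses $N\varepsilon^{-2}\operatorname{polylog}(N/(p\varepsilon\delta))$ operations on real numbers. In particular, knapsack solutions can be approximately counted for all capacities at once in nearly linear arithmetic time. The bound extends to time-inhomogeneous Markov-modulated sums in which every transition occurs together with the largest increment with probability at least $p$. It then acquires a factor polynomial in the number of states and in a mixing constant. A reduction from min-plus convolution gives evidence that the dependence on mixing cannot be removed.

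*Key words:* rare-event simulation; importance sampling; exponential twisting; approximate counting

## 1. Introduction

Small tail probabilities of sums measure performance in queueing, insurance, and credit risk, and importance sampling is a standard way to estimate them (see Juneja and Shahabuddin [15] for a survey, and Glasserman and Li [10] for credit portfolios). Often the quantity of interest is the whole curve $x\mapsto P(S_n\ge x)$, from which quantiles and expected excess losses are obtained.

Glasserman and Juneja [9] studied this problem for light-tailed iid summands. They showed that no single exponential twist is asymptotically efficient at two thresholds, whereas a continuous mixture of twists has relative variance $O(n)$ throughout an interval. Each replication takes $n$ steps, so the resulting bound on the work is quadratic. Their motivating applications also have summands that need not be identically distributed or independent. Two questions remain. Does the whole curve cost much more than one of its points? And how much regularity do the summands need?

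We show that the whole curve costs little more than reading the input. For independent summands with $N$ support points in all, we obtain relative error $\varepsilon$ at every threshold with $N\varepsilon^{-2}$ arithmetic operations, up to logarithmic factors. The values may be arbitrary real numbers, and the laws may all differ. The only other feature of the laws that enters is the smallest probability with which a summand takes its largest value, and it enters through its logarithm. The theorem also covers Markov-modulated sums under a positivity condition and a mixing condition. A corollary gives nearly linear work in the setting of [9], provided the quantile function can be evaluated.

Our estimator repeatedly merges weighted samples for adjacent blocks of summands. Each merge uses a finite family of twists, selected by a recursion modeled on [9, §3.3]. Two facts make this efficient. First, a rare total can be divided between two blocks in many ways, so a merge need only sample a nearly linear number of the possible pairs. Second, suppose that every merge preserves the moment generating function almost exactly. The variances contributed by the merges are then bounded by relative entropies whose *sum* is polylogarithmic, although there are $n-1$ merges.

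The closest earlier work concerns counting knapsack solutions, which is the case of weighted fair coins. Writing $\tilde O$ to suppress logarithms, deterministic schemes take time $\tilde O(n^3/\varepsilon)$ (Gopalan et al. [11], who also treat small-space sources), $\tilde O(n^{5/2}\varepsilon^{-3/2})$ (Gawrychowski et al. [8]), and $\tilde O(n^{12/5}\varepsilon^{-7/5})$ (Jin et al. [13]). Li and Shi [16] treat general independent integer summands, with a bound at least cubic in $n$. Randomized schemes take $\tilde O(n^{3/2}\varepsilon^{-2})$ (Feng and Jin [7]), $\tilde O(n\varepsilon^{-2})$ (Jin et al. [14]), and $O_c(n+\varepsilon^{-1-c})$ for any $c>0$ (Chen et al. [3]). These last three are word-RAM results for one given threshold, and for that task [3] is faster than our method. The curve, however, can require order $n/\varepsilon$ thresholds. We know of no earlier subquadratic bound for it, even for weighted fair coins.

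Several of our tools are borrowed. Recursive convolution with relative error control appears in [7, 8], and recursive merging of samples in Lindsten et al. [17]. Twisting combined with concentration windows is used in [14], and for fair coins the near tightness of the Chernoff bound is proved in [3, 14]. Sampling in inverse proportion to the distribution function is due to Hesselbo and Stinchcombe [12]. Our moment matching follows Beck and Fiala [1] and Deville and Tillé [6]. The use of relative entropy to control the marginals of a conditioned product measure goes back to Csiszár [4].

In §2 we state the main result, and in §3 we establish the properties of twisted sums that it requires. A single merge is analyzed in §4. In §5 we prove the main result and examine its scope. We conclude in §6.

## 2. Estimation of the tail distribution curve

**2.1. The model.** Let $c_i$ be the largest possible value of $X_i$. The upper tail of $S_n=\sum_{i\le n}X_i$ is the lower tail of the total shortfall $S=\sum_{i\le n}Y_i$, where $Y_i=c_i-X_i\ge0$. We therefore estimate $P(S\le t)$ for $t\ge0$. For a measure $\mu$ on $[0,\infty)$, write
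$$F_\mu(t)=\mu([0,t]),\qquad Z_\mu(\theta)=\int e^{-\theta y}\,\mu(dy).$$

We allow modulation by a chain $\xi_0,\dots,\xi_n$ on $q$ states, with $\xi_0$ fixed. Given the past and $\xi_{i-1}=a$, the pair $(\xi_i,Y_i)$ lies in $\{b\}\times dy$ with probability $\mu_i^{ab}(dy)$. Each $\mu_i^{ab}$ is given as a finite list of atoms and has transform $Z_i^{ab}$. Let $N$ be the total length of the lists. We are given $p>0$ and $\Gamma\ge1$ such that, for all indices and all $\theta\ge0$,
$$\mu_i^{ab}(\{0\})\ge p,\qquad Z_i^{ab}(\theta)Z_i^{a'b'}(\theta)\le\Gamma\, Z_i^{ab'}(\theta)Z_i^{a'b}(\theta).\tag{1}$$
The first condition implies the second with $\Gamma=p^{-2}$. Independent summands have $q=\Gamma=1$.

**2.2. Independent replications.** No choice of a sampling distribution $P^*$ avoids quadratic work in general. Suppose that $P(S\le t_j)\ge2P(S\le t_{j-1})$ for $j=1,\dots,k$. One of the disjoint events $\{t_{j-1}<S\le t_j\}$ has $P^*$-probability at most $1/k$. For that $j$, the Cauchy–Schwarz inequality gives
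$$E_{P^*}\big[(dP/dP^*)^2I(S\le t_j)\big]\ge \tfrac k4\,P(S\le t_j)^2 .$$
For $n$ fair coins we may take $k=\lfloor n/3\rfloor$. A relative standard error of $\varepsilon$ along the curve then requires order $n\varepsilon^{-2}$ paths, each of length $n$.

**2.3. Nearly linear work.** An *operation* is an arithmetic operation, comparison, exponential, or logarithm on real numbers, or a uniform random draw. For $\varepsilon,\delta\in(0,1/2]$, set
$$D=10+\log\frac{N}{p\varepsilon\delta}.$$

**THEOREM 2.1.** *There is an absolute constant $C$ such that, under (1), a randomized algorithm using at most $N\varepsilon^{-2}(q\Gamma D)^C$ operations returns a nondecreasing step function $\hat F$ with*
$$P\left(\sup_{t\ge0}\left|\frac{\hat F(t)}{P(S\le t)}-1\right|\le\varepsilon\right)\ge1-\delta .$$
*For independent summands the number of operations is at most $N\varepsilon^{-2}D^C$.*

On the same event, integration gives $E[g(S_n)]$ to relative error $\varepsilon$ for every nonnegative nondecreasing $g$. Thus every mean excess $E[S_n-x\mid S_n\ge x]$ is obtained within a factor $(1+\varepsilon)/(1-\varepsilon)$. The estimated quantile at tail level $\beta$ lies between the true quantiles at levels $\beta/(1\pm\varepsilon)$.

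**EXAMPLE 2.1.** If $Y_i$ is uniform on $\{0,w_i\}$, then $2^nP(S\le t)$ is the number of knapsack solutions at capacity $t$. All these counts are approximated with $\tilde O(n\varepsilon^{-2})$ operations. The same bound holds for independent obligors with arbitrary exposures and default probabilities at least $n^{-O(1)}$.

Throughout the proof we use
$$\Delta=13\Gamma D^2,\qquad R=\lceil C_0\Gamma D^2\rceil,\qquad B=R^3,\qquad K=R^{20}\varepsilon^{-2},$$
where $C_0$ is a sufficiently large absolute constant. In the proofs, $C$ denotes absolute constants that do not depend on $C_0$. The standard concentration and entropy inequalities that we use can be found in Boucheron et al. [2].

## 3. Exponentially twisted sums

A *block* is an interval of steps. Multiply its matrices $(\mu_i^{ab})$ in order, using convolution as the product of entries. We call each entry $\mu$ of the result a *block law*. Its total mass is at most one, and $\mu(\{0\})\ge p^m$ if the block has $m$ steps.

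In this section $F=F_\mu$, $Z=Z_\mu$, and $S$ is the sum over the block. Let $P_\theta$ be the law of the paths contributing to $\mu$, reweighted by $e^{-\theta S}/Z(\theta)$. With $f(z)=e^zI(z\le0)$,
$$F(x)=Z(\theta)e^{\theta x}\,E_\theta f(\theta S-\theta x).\tag{2}$$

**3.1. A twist for every threshold.** We first represent the twisted sum through independent variables.

**LEMMA 3.1.** *Let $\theta>0$ and $u\ge D$. Then $P_\theta$ can be generated from independent $\Omega_0,\dots,\Omega_r$, with $r\le n$ and $\Omega_0$ constant, so that, except with probability $e^{-u}$, $\theta S$ equals*
$$U=\sum_{k=1}^r g_k(\Omega_{k-1},\Omega_k),\qquad 0\le g_k\le6\Gamma u^2 .$$

PROOF. Under $P_\theta$ the states form a Markov chain. Its transition probabilities from $a$ at step $i$ are proportional to $Z_i^{ab}(\theta)h_i(b)$, for some $h_i\ge0$. By (1), every row of this transition matrix dominates $1/\Gamma$ times the first row. The chain can therefore be driven by independent random maps of the state space, each of which is constant with probability at least $1/\Gamma$. For every $i,a,b$, also draw an independent increment $Y_i^{ab}$ from the twisted version of $\mu_i^{ab}$. Then $P(\theta Y_i^{ab}>2u)\le e^{-2u}/p$.

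Cut the block into segments of $\ell=\lceil2\Gamma u\rceil$ steps, the last possibly shorter. Let $\Omega_k$ hold the variables of segment $k$. Except with probability $(n+N/p)e^{-2u}\le e^{-u}$, every full segment contains a constant map and all $\theta Y_i^{ab}\le2u$. If $k=1$ or segment $k-1$ contains a constant map, then $(\Omega_{k-1},\Omega_k)$ determines the sum over segment $k$. In that case let $g_k$ be $\theta$ times this sum, truncated at $2u\ell$. Otherwise let $g_k=0$. □

**LEMMA 3.2.** *For every $t\ge0$ there is a $\theta\ge0$ with $F(t)\ge e^{-\Delta}Z(\theta)e^{\theta t}$.*

PROOF. If $P_0(S\le t)\ge1/2$, take $\theta=0$. Otherwise, because $P_\theta(S=0)\to1$ as $\theta\to\infty$, we may choose $\theta$ with $P_\theta(S\le t)=1/2$.

Apply Lemma 3.1 with $u=D$. Take two independent copies of $(\Omega_k)$, and change the first into the second one coordinate at a time. Each intermediate sequence generates $P_\theta$. With probability at least $1/4-(n+1)e^{-D}\ge1/8$, the first has $S\le t$, the last has $S>t$, and all have $\theta S=U$. One change moves $U$ by at most $12\Gamma D^2$. A union bound over the position of the crossing gives
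$$P_\theta\big(0\le\theta(t-S)\le12\Gamma D^2\big)\ge1/(8n).$$
The result follows from (2). □

**3.2. The thresholds served by one twist.** Say that $\theta>0$ *serves* $x$ if
$$F(x)\ge e^{-2R}Z(\theta)e^{\theta x}.$$
From now on we apply Lemma 3.1 with $u=20R$, so that $g_k\le B$, and we set $\sigma(\theta)^2=\operatorname{Var}U$.

**LEMMA 3.3.** *If $\theta$ serves $x$, then $|\theta x-EU|\le R^5(1+\sigma)$ and $\sigma\le R^9(1+\sqrt{\theta x})$.*

PROOF. By (2), $P(|U-\theta x|\le3R)\ge e^{-2R}-e^{-3R}-e^{-20R}\ge e^{-3R}$.

The Hoeffding decomposition writes $U-EU$ as a sum of orthogonal centered terms, each bounded by $2B$. Each term depends on one $\Omega_k$ or on a pair $(\Omega_{k-1},\Omega_k)$. Group them into singles, even pairs, and odd pairs. Each group has independent terms and variance at most $\sigma^2$. By Bernstein's inequality, $|U-EU|\le C(\sigma\sqrt R+BR)$ except with probability $6e^{-4R}$. The two events must intersect, which proves the first assertion.

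For the second, nonadjacent $g_k$ are independent, so
$$\sigma^2\le3\sum_kEg_k^2\le3B\,EU\le3R^3\big(\theta x+R^5(1+\sigma)\big).$$
Hence either $\sigma\le12R^8$ or $\sigma^2\le6R^3\theta x$. □

**3.3. Dividing a threshold between two blocks.** For any two block laws, $F_\mu(x)F_{\mu'}(y)\le F_{\mu*\mu'}(x+y)$. The next result gains a factor of a standard deviation. For regular summands such a gain is suggested by a local limit theorem. We need it for arbitrary supports, with no perturbation of the threshold.

**PROPOSITION 3.4.** *Suppose that $\theta$ serves $x$ for $\mu$ and serves $y$ for $\mu'$. Let $s=\min(\sigma(\theta),\sigma'(\theta))$. Then*
$$(1+s)\,F_\mu(x)F_{\mu'}(y)\le R^{10}F_{\mu*\mu'}(x+y).$$

PROOF. We may assume $s\ge R^9$. Put $H=s/R^3$, and generate $U$ and $U'$ independently.

*Step 1: Reduction to fair coins.* Apply the Efron–Stein inequality to the two vectors formed by the even-indexed and the odd-indexed $\Omega_k$. Conditioning on one of them, say the even one, leaves expected variance at least $\sigma^2/2$. Given that vector, $U$ is a sum of functions of single odd $\Omega_k$, each with values in $[0,2B]$.

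Generate each odd $\Omega_k$ by drawing two independent candidates and choosing between them with a fair coin. Given everything but the coins,
$$U=\text{constant}+\sum_k w_kb_k,$$
where the $b_k$ are independent fair bits and $0\le w_k\le2B$. Moreover, $E\sum w_k^2\ge\sigma^2$. The $w_k$ in one residue class modulo 4 are independent. Chernoff's bound for the class with the larger mean shows that $\sum w_k^2\ge\sigma^2/4$, except with probability $\exp(-\sigma^2/(64B^2))\le e^{-20R}$.

Suppose this inequality holds. Weights below $n^{-1/2}$ contribute at most one to the sum. Cover $[n^{-1/2},2B]$ by at most $5B$ intervals $[\omega,\omega+\min(\omega,1/2)]$ with $\omega\le 2B$. One of them carries at least $\sigma^2/(21B)$ of the sum of squares. Sort its weights and pair consecutive ones. The number $k$ of pairs satisfies
$$k\omega^2\ge\sigma^2/(252B)\ge RH^2,\qquad\text{and hence } k\ge R^6.\tag{3}$$
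The smaller weight in each pair lies in $[\omega,2\omega]$. The differences within pairs add up to at most $1/2$.

Do the same for $U'$, obtaining $k'$ and $\omega'$. Condition on everything except the paired bits, whose configuration is then uniform. Call a pair *empty* or *full* if both bits are zero or both are one, and *heavy* if only the later bit in the sorted order is one. A configuration is *balanced* if each of the four states of a pair occurs $k/4\pm4\sqrt{Rk}$ times in the first block, and likewise in the second. Balance fails with probability at most $16e^{-32R}$. Let $\mathcal E$ be the set of balanced configurations with
$$\theta x-5R\le U\le\theta x,\qquad U'\le\theta y.$$

*Step 2: Moves out of $\mathcal E$.* For a set $T$ of pairs, let $v(T)$ be the sum of their smaller weights. Put $i_0=\lfloor H/\omega\rfloor$ and $j_0=\lfloor H/\omega'\rfloor$. By (3), $i_0\le\sqrt{k/R}$ and $j_0\le\sqrt{k'/R}$.

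Take a configuration in $\mathcal E$ with $h$ and $h'$ heavy pairs in the two blocks. A *move* selects sets $T,T'$ of heavy pairs, one in each block, with sizes $i\le i_0$ and $j\le j_0$ and with $|v(T)-v(T')|\le1$. It fills $T$ and empties $T'$ if $v(T)\le v(T')$, and does the reverse otherwise. Thus it lowers $U+U'$ by an amount in $[0,3/2]$. Give the move mass $\binom hi^{-1}\binom{h'}j^{-1}$.

Order the heavy pairs of each block at random, and let $A_i,A'_j$ be the partial sums of their smaller weights. The total outgoing mass is
$$E\,\#\{(i,j):0\le i\le i_0,\ 0\le j\le j_0,\ |A_i-A'_j|\le1\}.\tag{4}$$
The $M=(i_0+1)(j_0+1)$ numbers $A_i-A'_j$ lie in $[-2H,2H]$. By the Cauchy–Schwarz inequality, at least $M^2/(5H)$ ordered pairs of them are within distance one. If those indexed by $(i_1,j_1)$ and $(i_2,j_2)$ are, then
$$\big||A_{i_1}-A_{i_2}|-|A'_{j_1}-A'_{j_2}|\big|\le1 .$$
By exchangeability, this event has the same probability as $\{|A_i-A'_j|\le1\}$, where $i=|i_1-i_2|$ and $j=|j_1-j_2|$. Each $(i,j)$ arises at most $4M$ times. So (4) is at least $M/(20H)\ge H/(20\omega\omega')$.

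*Step 3: Moves into a configuration.* Fix a configuration reached from $\mathcal E$, and fix one of the two directions. The move is determined by $(T,T')$. These are subsets of the $g$ and $g'$ pairs that are now full or empty, as the direction requires. Balance of the starting configuration gives $g\le k/4+4\sqrt{Rk}+i_0$ and $h\ge k/4-4\sqrt{Rk}$. Hence
$$\binom gi\Big/\binom hi\le\Big(\frac g{h-i}\Big)^i\le\exp\big(Ci_0\sqrt{R/k}\big)\le C,$$
and the same holds in the second block.

The incoming mass is therefore at most $C$ times an expected count like (4), formed from random orders of these $g$ and $g'$ pairs. Because the move starts in $\mathcal E$, the count may be restricted to $A_i$ in a fixed interval of length $5R+1$. At most $3B/\omega$ values of $i$ qualify, and for each of them at most $3B/\omega'$ values of $j$. The incoming mass is thus at most $CB^2/(\omega\omega')$.

*Step 4: Double counting.* On $\mathcal E$ we have $f(U-\theta x)f(U'-\theta y)=f(U+U'-\theta x-\theta y)$. A move reduces the latter by a factor of at most $e^{3/2}$. Summing over moves gives
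$$H\,E\big[f(U-\theta x)f(U'-\theta y)I(\mathcal E)\big]\le CB^2\,E f(U+U'-\theta x-\theta y).$$
Now remove the conditioning and the indicator, and replace $U,U'$ by $\theta S,\theta S'$. These changes alter each expectation by at most $2e^{-5R}$. Both resulting expectations are at least $e^{-4R}$, since $\theta$ serves $x$ and $y$. By (2),
$$HF_\mu(x)F_{\mu'}(y)\le CB^2F_{\mu*\mu'}(x+y),$$
and the result follows. □

## 4. Sampling a convolution with finitely many twists

Fix laws $\mu,\mu'$ of adjacent blocks with $m$ steps in all, and put $L=mD$. An *octave* is an interval $[2^k,2^{k+1})$ with $k\in\mathbb Z$. Let $N_0$ be $m$ plus the number of octaves that contain an input atom of these steps. Then $N_0$ is at most the number of their input atoms.

A measure $\alpha$ is an *admissible* approximation of $\mu$ if it has at most $2^R$ atoms, all in the support of $\mu$, and
$$F_\mu/2\le F_\alpha\le2F_\mu .$$
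Integration then gives $Z_\mu/2\le Z_\alpha\le2Z_\mu$. Given admissible $\alpha$ and $\alpha'$, we construct a sparse random approximation of $\nu=\alpha*\alpha'$. Definitions are made for $\alpha$, and primes denote their counterparts for $\alpha'$.

**4.1. Penalties and windows.** Write $G=F_\alpha$, and define the measure $\pi$ by $\pi(\{x\})=\alpha(\{x\})/G(x)$. The inequality $1-z\le\log(1/z)$ gives
$$\pi([x,y])\le1+\log\big(G(y)/G(x)\big)\le L.\tag{5}$$
For $\theta,x\ge0$, set
$$\Psi(\theta)=\max_{y\ge0}\,(\log G(y)-\theta y),\qquad\varphi(x)=\min_{\eta\ge0}\,(\Psi(\eta)+\eta x),$$
$$J(\theta,x)=\Psi(\theta)+\theta x-\varphi(x).$$
Here $\varphi$ is the least concave majorant of $\log G$. The penalty $J\ge0$ is the gap between $\varphi$ and a tangent line, an empirical version of the penalty in [9, §3]. It is convex in each variable. It vanishes at $x=x_\theta$, a maximizer in the definition of $\Psi(\theta)$.

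Put $\gamma_\theta(x)=G(x)e^{-\theta x-\Psi(\theta)}$. Then
$$\gamma_\theta(x)\le e^{-J(\theta,x)},\qquad e^{\Psi(\theta)}\le Z_\alpha(\theta)=e^{\Psi(\theta)}\int\gamma_\theta\,d\pi\le Le^{\Psi(\theta)}.\tag{6}$$
Using $x_\eta$ as a candidate in the definition of $\Psi(\theta)$ gives
$$J(\theta,x)\ge J(\eta,x)+(\theta-\eta)(x-x_\eta).\tag{7}$$

The *window* of $\theta$ is the interval $W(\theta)=\{x\ge0:J(\theta,x)\le R\}$, and $|W(\theta)|$ is its length. By (7), both endpoints are nonincreasing in $\theta$. Also, $\theta x\le L+R$ on $W(\theta)$.

**LEMMA 4.1.** *Every $\theta>0$ serves all points of $W(\theta)$ for $\mu$, and*
$$\theta|W(\theta)|+\pi(W(\theta))\le R^6(1+\sigma(\theta))\le R^{16}\big(1+\Psi(\theta/2)-\Psi(\theta)\big)^{1/2}.$$

PROOF. For $x\in W(\theta)$, Lemma 3.2, admissibility, and (6) give
$$F_\mu(x)\ge\tfrac12e^{-\Delta+\varphi(x)}\ge\tfrac12e^{-\Delta-R+\Psi(\theta)+\theta x}\ge\frac{e^{-\Delta-R}}{4L}Z_\mu(\theta)e^{\theta x}.$$
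So $\theta$ serves $x$, and Lemma 3.3 yields $\theta|W(\theta)|\le2R^5(1+\sigma)$. By (2), $\log G$ varies over $W(\theta)$ by at most $\theta|W(\theta)|+2R+\log4$. With (5), this proves the first inequality.

For the second, apply Lemma 3.3 at $x_\theta$ and note that $\theta x_\theta/2\le\Psi(\theta/2)-\Psi(\theta)$. □

**4.2. Choice of twisting parameters.** For an atom $x>0$, let $\vartheta(x)$ be the largest $\theta$ with $J(\theta,x)\le R/2$. At this $\theta$ the penalty equals $R/2$. The penalty vanishes at some smaller parameter and $\Psi$ is nonincreasing, so $\Psi(\vartheta(x))\le\varphi(x)$. It follows that
$$R/2\le x\,\vartheta(x)\le L+R.\tag{8}$$

Start with $W_0=W'_0=\{0\}$. Given $W_{j-1}$ and $W'_{j-1}$, let $\theta_j$ be the largest value of $\vartheta$ or $\vartheta'$ among atoms to the right of their respective windows. Set $W_j=W(\theta_j)$ and $W'_j=W'(\theta_j)$. Stop when no such atom remains. The $\theta_j$ decrease, and each step brings at least one new atom into a window.

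Define the increasing rectangles $\mathcal Q_j=[0,\max W_j]\times[0,\max W'_j]$ and the disjoint regions
$$\mathcal R_j=(W_j\times W'_j)\setminus\mathcal Q_{j-1},\qquad j\ge1 .$$
Each region is a disjoint union of at most two rectangles.

**LEMMA 4.2.** (i) *If a pair of atoms $(x,y)\ne(0,0)$ satisfies $J(\theta,x)+J'(\theta,y)\le R/2$, then it lies in a region $\mathcal R_j$ with $\theta_j\ge\theta$.*

(ii) $\sum_{j\ge1}\big(1+\pi(W_j)+\pi'(W'_j)\big)\le R^CN_0$.

PROOF. (i) Let $j$ be the first index with $(x,y)\in\mathcal Q_j$. One coordinate lies to the right of its window at stage $j-1$, so $\theta\le\theta_j$. Therefore $x\ge\min W(\theta)\ge\min W_j$, and likewise for $y$. Thus $(x,y)\in\mathcal R_j$.

(ii) Suppose that $\theta_{j+1}=\vartheta(x)$ with $j\ge1$; the case of an atom of $\alpha'$ is the same. Put $w=\max W_j-x_{\theta_j}$ and $\lambda=(x-x_{\theta_j})/w\ge1$. Convexity gives $J(\theta_j,x)\ge\lambda R$. By (7),
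$$R/2\ge\lambda\big(R-(\theta_j-\theta_{j+1})w\big),$$
and hence $(\theta_j-\theta_{j+1})|W_j|\ge R/2$.

For an octave $[\tau,2\tau)$, set
$$V_\tau=1+(\Psi+\Psi')(\tau/2)-(\Psi+\Psi')(2\tau).$$
By the spacing just proved and Lemma 4.1, the octave contains at most $1+R^{16}\sqrt{V_\tau}$ of the $\theta_j$. Each contributes at most $3R^{16}\sqrt{V_\tau}$ to the sum. The octave therefore contributes at most $R^CV_\tau$. By telescoping, $\sum_\tau(V_\tau-1)\le4L$.

It remains to count the octaves that contain some $\theta_j$. The atom defining $\theta_j$ is a sum of at most $m$ input values. If $z$ is the largest of them, then (8) gives $1/m\le\theta_jz\le L+R$. So there are at most $RN_0$ such octaves. □

**4.3. Sampling with matched moments.** We sample small measures in place of single points.

**LEMMA 4.3.** *Given a measure on $M$ points and $d$ functions, one can write the measure as the average of at most $2M$ nonnegative measures, each with at most $2d+3$ atoms and with the original integrals of the $d$ functions. This takes $O(Md^4\log 2M)$ operations.*

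PROOF. Call the measure $\rho$ and the functions $f_k$. Consider the equations
$$\sum_x\chi(x)=0,\qquad\int\chi f_k\,d\rho=0\quad(k\le d).$$
Start from $\chi=0$. While some $d+2$ coordinates lie in $(-1,1)$, move along a nonzero solution supported on them until one reaches $\pm1$. At the end, at most $d+1$ coordinates differ from $\pm1$.

The measures $(1\pm\chi)\rho$ average to $\rho$ and have the required integrals. By the first equation, each has at most $M/2+d+1$ atoms. Repeat on both, to depth $\lceil\log_2M\rceil$. Each move costs $O(d^3)$ operations. □

Number the atoms of $\alpha$ in increasing order. A *dyadic run* is a set of atoms with indices in an interval $(k2^l,(k+1)2^l]$. Any set of consecutive atoms is a disjoint union of at most $2R+2$ dyadic runs, and each atom lies in at most $R+1$ of them. Partition the pairs of atoms in each $\mathcal R_j$ into $O(R^2)$ *cells* $I\times I'$ whose sides are dyadic runs.

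For a run $I$ that occurs, let $\theta_I$ be the largest $\theta_j$ whose region uses it. Put $x_I=\max I$ and $z(x)=\theta_I(x_I-x)$, so that $0\le z\le L+R$ on $I$. Divide this range into the intervals $[0,1),[1,2),[2,4),\dots$.

Apply Lemma 4.3 to the restriction $\pi|_I$. Preserve the integrals of the constant function and of all functions $\gamma_{\theta_I}(x)P(z(x))$, where $P$ is a polynomial of degree less than $12R$ on each of these intervals. This requires $d=O(R^2)$ functions. Call the resulting measures the *rules* of $I$. Every rule $\rho$ has mass $\pi(I)$, and
$$\Big|\int\gamma_\theta\,d\rho-\int_I\gamma_\theta\,d\pi\Big|\le2e^{-R}\pi(I),\qquad0\le\theta\le\theta_I.\tag{9}$$

To see (9), put $s=1-\theta/\theta_I\in[0,1]$. On $I$,
$$\gamma_\theta(x)=c\,\gamma_{\theta_I}(x)e^{-sz(x)},\qquad\log c=J(\theta_I,x_I)-J(\theta,x_I)\le R.$$
On an interval $[2^k,2^{k+1})$ with $s2^k\ge2R$, the function $e^{-sz}$ is within $e^{-2R}$ of zero. On each other interval, its Taylor polynomial has error at most $(2R)^{12R}/(12R)!\le e^{-2R}$. So $\gamma_\theta$ is within $e^{-R}$ of a preserved function, which proves (9).

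We can now define the *merge* of $\alpha$ and $\alpha'$. For each cell, choose
$$T=\lceil K\max(\pi(I),\pi'(I'))\rceil$$
pairs $(\rho,\rho')$ of rules, with all choices uniform and independent. Each pair gives a *draw*
$$\zeta=T^{-1}(G\rho)*(G'\rho'),$$
where $G\rho$ has density $G$ with respect to $\rho$. The output $\hat\nu$ is the sum of all draws and an atom of mass $\alpha(\{0\})\alpha'(\{0\})$ at zero.

**PROPOSITION 4.4.** *Let $\alpha,\alpha'$ be admissible, with $M$ atoms in all.*

(i) *The cells and rules are computed deterministically in $R^C(M+N_0)$ operations. The draws take $R^CKN_0$ operations and produce at most that many atoms.*

(ii) *$E\hat\nu\le\nu$ as measures. For every outcome and every $\theta\ge0$,*
$$|Z_{\hat\nu}(\theta)-Z_\nu(\theta)|\le e^{-R/4}Z_\nu(\theta).$$

(iii) *Every draw satisfies $\int d\zeta/F_\nu\le\kappa$, where $\kappa=\varepsilon^2/R^3$.*

PROOF. (i) After sorting the atoms and computing the concave majorant, each window and each $\vartheta(x)$ is found by binary search. The bounds then follow from Lemmas 4.2(ii) and 4.3.

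(ii) The draws of a cell have total expectation $\alpha|_I*\alpha'|_{I'}$, and the cells are disjoint. Hence $E\hat\nu\le\nu$.

Divide both transforms by $e^{\Psi(\theta)+\Psi'(\theta)}$, which is at most $Z_\nu(\theta)$. The transform of $\nu$ becomes $\iint\gamma_\theta(x)\gamma'_\theta(y)\,d\pi\,d\pi'$. There are three sources of error.

- An omitted pair contributes at most $e^{-R/2}\pi(\{x\})\pi'(\{y\})$, by (6) and Lemma 4.2(i).
- For a cell of $\mathcal R_j$ with $\theta_j<\theta$, the exact and sampled contributions both lie in $[0,e^{-R/2}\pi(I)\pi'(I')]$, for the same reason.
- For a cell with $\theta_j\ge\theta$, they differ by at most $4e^{-R}\pi(I)\pi'(I')$, by (9).

The total error is at most $L^2e^{-R/2}\le e^{-R/4}$.

(iii) Consider a cell of $\mathcal R_j$, and put $s=\min(\sigma(\theta_j),\sigma'(\theta_j))$. Lemma 4.1, Proposition 3.4, and admissibility give
$$\frac{G(x)G'(y)}{F_\nu(x+y)}\le\frac{16R^{10}}{1+s}$$
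on the cell. By Lemma 4.1 again,
$$\frac{\pi(I)\pi'(I')}T\le\frac{\min(\pi(I),\pi'(I'))}K\le\frac{R^6(1+s)}K .$$
The product of these bounds is at most $R^{17}/K=\kappa$. □

## 5. Uniform efficiency of the recursive estimator

**5.1. Accumulation of errors.** Start with the $n$ single steps and their exact matrices. In each round, pair adjacent blocks, leaving at most one unpaired. If a pair has approximate matrices $(\alpha^{ab})$ and $(\alpha'^{bc})$, the $(a,c)$ entry for its union is the sum over $b$ of independent merges of $\alpha^{ab}$ and $\alpha'^{bc}$. After $\lceil\log_2n\rceil$ rounds, let $\hat F$ be the distribution function of the sum of row $\xi_0$. If the bound of Theorem 2.1 on the number of operations is reached, stop with an arbitrary output.

PROOF OF THEOREM 2.1. Within a round, the values of $N_0$ for the pairs of blocks add up to at most $N$. While the inputs are admissible, Proposition 4.4(i) shows that each new entry has at most $qR^CKN_0\le2^R$ atoms, all in the correct support. Each round then takes at most $q^4R^CKN$ operations. It therefore suffices to prove that, with probability at least $1-\delta$, every computed distribution function has relative error at most $\varepsilon$ everywhere.

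*Step 1: Revealing the merges.* Fix a block formed by the algorithm, one of its laws $\mu$, and $t\ge0$. Write $F=F_\mu(t)$, and take $\theta$ from Lemma 3.2. Reveal the computation inside this block round by round. Within a round, reveal the pairs of blocks in uniformly random order. The order does not affect the output.

At each moment the current blocks partition the fixed block. Multiply their approximate matrices and take the entry corresponding to $\mu$. Let $\Phi$ be its mass on $[0,t]$, and let $\tilde Z$ be its transform at $\theta$. Initially $\Phi=F$, and at the end $\Phi$ is the computed estimate.

Stop revealing if a round begins with an inadmissible entry, or as soon as $|\Phi-F|>F/2$. Before stopping, Proposition 4.4(ii) gives
$$e^{\theta t}\tilde Z\le(1+e^{-R/4})^ne^{\theta t}Z_\mu(\theta)\le2e^\Delta F.\tag{10}$$

*Step 2: An entropy bound.* The current matrix product assigns weights to configurations of boundary states and block sums. Let $Q$ be the probability law obtained by restricting these weights to total sum at most $t$. Let $\tilde P$ be the probability law obtained by twisting them by $\theta$. By (10), the relative entropy satisfies
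$$\mathrm{KL}(Q\,\|\,\tilde P)\le\theta t+\log(\tilde Z/\Phi)\le\Delta+2 .$$

Let $v$ range over the pairs not yet revealed in this round. Let $s_v$ be the sum over pair $v$, and let $e_v$ consist of its entry and exit states. Define
$$k_v=E_Q\,\mathrm{KL}\big(Q(s_v\in\cdot\mid e_v)\,\big\|\,\tilde P(s_v\in\cdot\mid e_v)\big).$$
Under $\tilde P$, given all the $e_v$, the $s_v$ are independent, and the law of $s_v$ depends only on $e_v$. Apply the chain rule to condition on all the $e_v$. Then use superadditivity of relative entropy with respect to a product law. Finally, use convexity to remove the conditioning on states other than $e_v$. This gives
$$\sum_vk_v\le\Delta+2.\tag{11}$$

*Step 3: The error from one pair.* Suppose that $v$ is revealed next. For each value $e$ of $e_v$, let $\nu^e$ be the entry of the exact product of its two approximate matrices, and let $\hat\nu^e$ be the replacement. Parts (ii) and (iii) of Proposition 4.4 remain true after summing over the middle state.

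We can write
$$\Phi=\sum_e\Phi_e,\qquad\Phi_e=\int h_e\,d\nu^e,$$
where $h_e(s)$ is the weight of the configurations of the other blocks that are compatible with $e$ and have sum at most $t-s$. As a control variate, take
$$g_e(s)=\Phi_e\,e^{-\theta s}/Z_{\nu^e}(\theta).$$
Terms with $\Phi_e=0$ may be dropped. For the others, $h_e/\Phi_e$ and $g_e/\Phi_e$ are the densities, with respect to $\nu^e$, of the two conditional laws in $k_v$. Also, $Q(e_v=e)=\Phi_e/\Phi$. Both $h_e$ and $g_e$ are nonincreasing and have integral $\Phi_e$, so
$$F_{\nu^e}\max(h_e,g_e)\le\Phi_e.\tag{12}$$

The change in $\Phi$ is $X+X'$, where
$$X=\sum_e\int(h_e-g_e)\,d(\hat\nu^e-E\hat\nu^e),$$
$$X'=\sum_e\int g_e\,d(\hat\nu^e-E\hat\nu^e)-\sum_e\int h_e\,d(\nu^e-E\hat\nu^e).$$
Expectations here are conditional on the past and on $v$.

By Proposition 4.4(ii), the first sum in $X'$ has absolute value at most $2e^{-R/4}\Phi$. In the second sum the measures are nonnegative. Bounding the indicator that the total is at most $t$ by $e^{\theta(t-\text{total})}$ shows that this sum is at most $e^{-R/4}e^{\theta t}\tilde Z$. Thus, by (10),
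$$|X'|\le6e^{\Delta-R/4}F\le\varepsilon F/(8n).\tag{13}$$

The term $X$ is a sum of independent variables $x_\zeta-Ex_\zeta$, one for each draw, where $x_\zeta=\int(h_e-g_e)\,d\zeta$. By (12) and Proposition 4.4(iii), $|x_\zeta|\le\kappa\Phi_e\le2\kappa F$. The Cauchy–Schwarz inequality and the same two bounds give
$$x_\zeta^2\le\kappa\int F_{\nu^e}(h_e-g_e)^2\,d\zeta\le4\kappa\Phi_e\int\big(\sqrt{h_e}-\sqrt{g_e}\big)^2\,d\zeta .$$
Take expectations and sum, using $E\hat\nu^e\le\nu^e$. For probability densities, the integral of the squared difference of square roots is at most the relative entropy. Therefore
$$\sum_\zeta Ex_\zeta^2\le4\kappa\Phi^2k_v\le16\kappa F^2k_v.\tag{14}$$

*Step 4: Summing the errors.* Put $\lambda=R/\varepsilon$, so that $4\lambda\kappa\le1$ and $16\lambda^2\kappa=16/R\le1/(\Delta+2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, (14) gives
$$E\big[e^{\pm\lambda X/F}\mid\text{past},v\big]\le\exp\big(k_v/(\Delta+2)\big)\le1+2k_v/(\Delta+2).$$
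If $r$ pairs remain in the round, $v$ is uniform among them. By (11), the expectation given only the past is at most $1+2/r$. The product of these factors over all rounds is at most
$$\exp\big(2(1+\log n)\lceil\log_2n\rceil\big)\le e^{3D^2}.$$

Set $X=X'=0$ after stopping. By Markov's inequality, the sum of all the $X$ has absolute value at most $\varepsilon F/8$, except with probability $2e^{3D^2-R/8}\le e^{-R/10}$. When this bound holds, (13) puts the stopped value of $\Phi$ within $\varepsilon F/4$ of $F$, so the second stopping rule was not triggered. Consequently,
$$P\big(\text{all entries from earlier rounds are admissible, and the error at }t\text{ exceeds }\varepsilon F/4\big)\le e^{-R/10}.\tag{15}$$

*Step 5: All thresholds.* Divide the support of $\mu$ into at most $5nD/\varepsilon$ groups of consecutive points, on each of which $F_\mu$ varies by a factor of at most $1+\varepsilon/4$. Suppose the relative error is at most $\varepsilon/4$ at the first and last point of every group. By monotonicity it is at most $\varepsilon$ at every support point. The same then holds everywhere, because both distribution functions are constant between support points. In particular, the entry is admissible.

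Over all blocks and entries there are at most $10n^2q^2D/\varepsilon\le e^{4D}$ such points. Apply (15) to each, and consider the first round in which any of them fails. The probability that such a round exists is at most $e^{4D-R/10}\le\delta$. □

**REMARK 5.1 (PRECISION).** The theorem is proved for real arithmetic, and we do not give a full bit-level analysis. The method does not, however, store information in long numbers. Atom locations are sums of input values. Rounding $\log G$ to integers in §4.1 affects only constants. Rounding $\chi$ in Lemma 4.3 leaves the average of $(1\pm\chi)\rho$ exact. With $R^2$ significant bits, the perturbations of the masses and moments are far below the tolerance in (9).

**5.2. Other classes of summands.** A small artificial atom supplies the first condition in (1) for several other models.

**COROLLARY 5.1.** *In each case below, the stated probabilities can be estimated simultaneously to relative error $\varepsilon$, with probability at least $1-\delta$.*

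(i) *The $X_i$ are independent with $N$ support points in all, and $\beta\in(0,1/2]$. All tail probabilities that are at least $\beta$ take $O(N\varepsilon^{-2}\log^C(N/(\beta\varepsilon\delta)))$ operations.*

(ii) *The $X_i$ are iid with a fixed law, whose quantile function can be evaluated at unit cost and whose log-moment generating function $\Lambda$ is finite near zero. The interval $\mathcal A=[a_1,a_2]$ lies in the interior of the range of $\Lambda'$, and $a_1>EX_1$. All $P(S_n\ge nx)$, $x\in\mathcal A$, take $O(n\varepsilon^{-2}\log^C(n/(\varepsilon\delta)))$ operations.*

(iii) *$X_i=f_i(\xi_{i-1},\xi_i)\in[0,1]$ for a possibly inhomogeneous chain with all transition probabilities at least a fixed $\gamma>0$, and $\theta^*>0$ is fixed. All $P(S_n\ge x)$ with $x$ at most a median of $S_n$ under the law reweighted by $e^{\theta^*S_n}$ take $O(n\varepsilon^{-2}\log^C(n/(\varepsilon\delta)))$ operations.*

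*The implied constants depend on the law and $\mathcal A$ in* (ii)*, and on $\gamma$ and $\theta^*$ in* (iii).

PROOF. In each case we modify the laws so that the stated probabilities change by a relative amount of at most $\varepsilon/3$. We then run the algorithm with accuracy $\varepsilon/2$.

(i) Replace each $X_i$ by its largest value with probability $p=\varepsilon\beta/(3n)$. No probability changes by more than $\varepsilon\beta/3$.

(ii) Let $\Lambda'(\theta^*)=a_2$, and let $\Lambda^*$ be the convex conjugate of $\Lambda$. The uniform Bahadur–Rao bound [9, (29)] states that $P(S_n\ge nx)\ge cn^{-1/2}e^{-n\Lambda^*(x)}$ on $\mathcal A$ for large $n$. Reducing $c>0$ makes it valid for all $n$.

Let $b$ be a large constant times $\log(n/\varepsilon)$. Clip $X_i$ to $[-b,b]$, and move its top mass $p=e^{-2\theta^*b}$ to $b+1$. Uniformly in $\theta\in[0,\theta^*]$, the integral of $e^{\theta x}$ against the absolute change in the law is $e^{-\Omega(b)}$. So $P(S_n\ge nx)$ changes by at most $ne^{-\Omega(b)}e^{-n\Lambda^*(x)}$, a relative change of at most $\varepsilon/8$.

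Write the modified variable as a nonincreasing function of a uniform variable. Round the latter up to the grid $\min\{1,p(1+\varepsilon/(8n))^k\}$, $k\ge0$. Each tail of one summand changes by a factor of at most $1+\varepsilon/(8n)$, so each tail of the sum changes by a factor of at most $e^{\varepsilon/8}$.

The new law has $O(nb/\varepsilon)$ atoms. Its positive shortfalls lie in $[1,2b+1]$, so every merge has $N_0=m+O(\log b)$. All merges in the first round have the same inputs, and their cells and rules are computed once. At most one unmerged law enters a later round. Proposition 4.4(i) now gives the bound.

(iii) For $\theta\le\theta^*$, the twisted increments are bounded and the second condition in (1) holds with a constant $\Gamma$. The proofs of Lemmas 3.1 and 3.2 therefore apply, with a free terminal state and $u=O(\log 2n)$. The condition on the median ensures that the twist found is at most $\theta^*$. So each stated probability is at least $e^{-O(\log^2 2n)}$ times its Chernoff bound at some $\theta\le\theta^*$.

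Let $b\ge 2$ be a large constant times $\log^2(n/\varepsilon)$, and let $p=e^{-2\theta^*b}$. Scale all transition probabilities by $1-qp$, and add to each transition an atom of mass $p$ at $X_i=b$. For $\theta\le\theta^*$, the absolute change in each twisted kernel entry is a fraction $O(e^{-\theta^*b})$ of its mass. The tail probability thus changes by $O(ne^{-\theta^*b})$ times its Chernoff bound, which is small enough.

It remains to check (1) for all $\theta$. For $\theta\le4\theta^*$, the transforms of any two new entries are within a factor $e^{4\theta^*}/\gamma$. For larger $\theta$ we have $pe^{\theta b}\ge e^\theta$, so they are within a factor of two. Hence $\Gamma$ is bounded by a constant. □

**5.3. Slowly mixing modulation.** The min-plus convolution of $u_0,\dots,u_m$ and $v_0,\dots,v_m$ is the sequence $c_k=\min_{i+j=k}(u_i+v_j)$. For integers in $[0,A]$, it is conjectured that a word RAM cannot compute it in time $m^{2-c}\operatorname{polylog}A$ for any $c>0$ (see Cygan et al. [5]). Feng and Jin [7] note that convolving arrays with very large entries simulates this problem. The next result shows that a three-state chain does so as well. Under the conjecture, therefore, no word-RAM algorithm attains the bound of Theorem 2.1 with $\Gamma$ replaced by $\log\Gamma$.

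**PROPOSITION 5.2.** *For $m\ge5$, one can construct in linear time a model satisfying (1), with $q=3$, $n=2m+2$, $N=O(n)$, and $p=n^{-10}/4$, that has the following property. The min-plus convolution is determined by $O(m\log(A+2))$ evaluations of any $\hat F$ with relative error at most $1/2$.*

PROOF. Put $M=2A+1$, $r=n^{-3}$, and $\xi_0=1$. The *regular* transitions are listed below. Each has probability one quarter of its weight.

| Transition | Steps | Increment | Weight |
|---|---|---|---|
| $1\to1$ | $1,\dots,m$ | $M$ | $1$ |
| $1\to2$ | $i+1$, for $0\le i\le m$ | $u_i$ | $r$ |
| $2\to2$ | $1,\dots,n-1$ | $0$ | $r$ |
| $2\to3$ | $n-j$, for $0\le j\le m$ | $v_j$ | $r$ |
| $3\to3$ | all | $M$ | $1$ |

At every step, add *irregular* transitions between all ordered pairs of states, with increment zero and weight $rn^{-7}$. Assign the remaining probability to the increment $nM$.

A regular path is indexed by $(i,j)$. It has sum $(i+j)M+u_i+v_j$ and weight $r^{n-i-j}$. Let $0\le k\le2m$ and $kM\le t<(k+1)M$. If $t\ge kM+c_k$, then $4^nP(S\le t)\ge r^{n-k}$.

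Otherwise, regular paths contribute weight at most $n^2r^{n-k+1}$. A path with sum at most $t$ and $l\ge1$ irregular steps has weight at most $r^{n-k}n^{-7l}$. There are at most $(3n)^l(n+1)^{2(l+1)}\le n^{6l}$ such paths. Hence $4^nP(S\le t)\le3r^{n-k}/n$.

Since $n>9$, the value $\hat F(t)$ distinguishes the two cases, and binary search finds each $c_k$. □

## 6. Concluding remarks

For independent finitely supported summands, and for Markov-modulated sums satisfying (1) with $q$ and $\Gamma$ bounded, the entire tail distribution can be estimated to fixed relative accuracy with work linear in the input, up to powers of $\log(N/(p\delta))$. The quadratic cost in §2.2 thus comes from the use of independent full-length replications, and is not inherent in the problem.

Our logarithmic factors are large, and we make no claim about practical performance. We also do not know whether $\varepsilon^{-2}$ can be reduced to $\varepsilon^{-1}$, which would match the size of the output. Finally, the credit models of [10], in which a continuous common factor drives all the summands, are not covered by (1).
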